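# Optimal Points Via Improvement Sets as Nearest Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Chicco and Rossi proved that a nonempty, closed, upper-bounded subset of $\mathbb{R}^n$ has an optimal point with respect to an improvement set $E$, provided that some linear form with strictly positive coefficients is positive on $E$. We prove this by taking a point of the set nearest to an upper bound in a weighted $\ell^1$ distance. We then deduce from this theorem, in a few lines each and under the original hypotheses, their three existence theorems for weak Pareto points of closed sets satisfying conditions at infinity.

**Keywords** Vector optimization · Improvement sets · Nearest points · Existence results

**Mathematics Subject Classification** 90C26 · 90C29

## 1 Introduction

When a decision is judged by several criteria, one must first say which changes count as improvements. Chicco et al. [1] collected such changes in an improvement set $E$, and called a point optimal when none of them is feasible. This covers efficiency, weak efficiency and approximate efficiency at once. Gutiérrez et al. [2] extended the notion to locally convex spaces.

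Chicco and Rossi [3] proved four existence theorems for closed subsets of $\mathbb{R}^n$. Their Theorem 4.1, which we regard as the main one, treats upper-bounded sets and improvement sets on which a strictly positive linear form is positive. Their Theorems 4.2–4.4 treat weak Pareto points and replace upper-boundedness by conditions at infinity. The four proofs are independent. Each constructs an optimizing sequence, shows that it is bounded and passes to a convergent subsequence.

Existence has also been studied in infinite dimensions by Oppezzi and Rossi [4, 5] and in set optimization by Dhingra and Lalitha [6]. Recently, Han [7, Theorems 4 and 5] obtained optimal points without compactness, when a linear functional has a positive infimum on $E$. That assumption fails for the open orthant, which all four theorems of [3] admit. The only proofs of these four statements known to us are the original ones, and we compare our arguments with those.

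Here we prove the main theorem by choosing a nearest point, and we derive the other three from it. Both devices that we use are classical. Minimizing the distance to a point that dominates the feasible set is the compromise method of Yu [8], whose weighted $\ell^1$ version is well known to agree with weighted sum scalarization (see [9] for both methods). Passing to a section of the feasible set is standard in existence theory (see Borwein [10], and also [9, 11]). Our contribution is the simplification of the proofs in [3] that these devices allow. The only result taken for granted is that a continuous real function attains its minimum on a nonempty, closed and bounded subset of $\mathbb{R}^n$.

The paper is organized in the following way. Section 2 fixes the notation and provides the nearest point. Section 3 recalls optimality via improvement sets. The four theorems are proved in Sect. 4, with the same numbers as in [3]. Sections 5 and 6 contain perspectives and conclusions.

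## 2 Definitions and Preliminary Results

For $\mathbf{x},\mathbf{y}\in\mathbb{R}^n$, the relations $\mathbf{x}\geqq\mathbf{y}$ and $\mathbf{x}>\mathbf{y}$ mean that $x_i\ge y_i$ for all $i$ and that $x_i>y_i$ for all $i$, respectively. We put $\mathbb{R}^n_+:=\{\mathbf{x}:\mathbf{x}\geqq\mathbf{0}\}$. The scalar product is $\langle\cdot,\cdot\rangle$, the Euclidean norm is $\|\cdot\|$, and $B_r$ is the Euclidean ball of radius $r$ about the origin. For two sets,
$$d(U,V):=\inf\{\|\mathbf{u}-\mathbf{v}\|:\mathbf{u}\in U,\ \mathbf{v}\in V\},$$
with $\inf\emptyset=+\infty$.

**Definition 2.1** A set $A\subset\mathbb{R}^n$ is *upper-bounded* iff it has an upper bound, that is, a point $\mathbf{b}\in\mathbb{R}^n$ with $\mathbf{b}\geqq\mathbf{x}$ for all $\mathbf{x}\in A$. The *section* of $A$ at $\mathbf{c}\in\mathbb{R}^n$ is $A_{\mathbf{c}}:=\{\mathbf{x}\in A:\mathbf{x}\geqq\mathbf{c}\}$.

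Given $\mathbf{p}>\mathbf{0}$, we use the weighted $\ell^1$ distance
$$d_{\mathbf{p}}(\mathbf{x},\mathbf{y}):=\sum_{i=1}^n p_i\,|x_i-y_i| .$$

**Proposition 2.1** *Let $\mathbf{p}>\mathbf{0}$ and $\mathbf{b}\in\mathbb{R}^n$. Every nonempty closed set $A\subset\mathbb{R}^n$ contains a point nearest to $\mathbf{b}$ for $d_{\mathbf{p}}$.*

*Proof* Take $R$ so large that the ball $\{\mathbf{x}:d_{\mathbf{p}}(\mathbf{x},\mathbf{b})\le R\}$ meets $A$. The intersection is closed, and it is bounded because $|x_i-b_i|\le R/p_i$ on it. A minimizer of $d_{\mathbf{p}}(\cdot,\mathbf{b})$ on the intersection is the required point. □

## 3 Improvement Sets and $E$-Optimal Points

**Definition 3.1** (see [1]) A set $E\subset\mathbb{R}^n$ is an *improvement set* iff $\mathbf{0}\notin E$ and $E+\mathbb{R}^n_+\subset E$. The set of *$E$-optimal points* of $A\subset\mathbb{R}^n$ is
$$O^E(A):=\{\mathbf{a}\in A:\ \mathbf{a}+\mathbf{e}\notin A\ \text{ for all }\mathbf{e}\in E\}.$$

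The open orthant $E_+:=\{\mathbf{x}:\mathbf{x}>\mathbf{0}\}$ is an improvement set, and $O^{E_+}(A)$ consists of the weak Pareto points of $A$. The next fact is standard (see, e.g., [11, Lemma 3.1]) and is not needed for the main theorem.

**Proposition 3.1** *For all $A\subset\mathbb{R}^n$ and $\mathbf{c}\in\mathbb{R}^n$, we have $O^{E_+}(A_{\mathbf{c}})\subset O^{E_+}(A)$.*

*Proof* If $\mathbf{a}\in A_{\mathbf{c}}$, then every $\mathbf{x}\in A$ with $\mathbf{x}>\mathbf{a}$ also lies in $A_{\mathbf{c}}$. □

## 4 Existence of $E$-Optimal Points

We begin with the main theorem.

**Theorem 4.1** ([3], Theorem 4.1) *Let $A\subset\mathbb{R}^n$ be nonempty, closed and upper-bounded, and let $E$ be an improvement set. If some $\mathbf{p}>\mathbf{0}$ satisfies $\langle\mathbf{p},\mathbf{e}\rangle>0$ for all $\mathbf{e}\in E$, then $O^E(A)\ne\emptyset$.*

*Proof* Let $\mathbf{b}$ be an upper bound of $A$, and let $\mathbf{a}\in A$ be nearest to $\mathbf{b}$ for $d_{\mathbf{p}}$. On $A$ we have $d_{\mathbf{p}}(\mathbf{x},\mathbf{b})=\langle\mathbf{p},\mathbf{b}-\mathbf{x}\rangle$. So a point $\mathbf{a}+\mathbf{e}\in A$ with $\mathbf{e}\in E$ would be nearer to $\mathbf{b}$ than $\mathbf{a}$ is, by the amount $\langle\mathbf{p},\mathbf{e}\rangle>0$. Hence $\mathbf{a}\in O^E(A)$. □

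*Remark 4.1*

(i) The proof in [3] reaches a maximizer of $\langle\mathbf{p},\cdot\rangle$ through a maximizing sequence. Its main step is an estimate that bounds the sequence, obtained by separating the positive and negative coordinates of each term. No such estimate is needed above, because the superlevel sets of $\langle\mathbf{p},\cdot\rangle$ in $A$ are intersections of $A$ with balls.

(ii) For a given $\mathbf{p}$, the largest improvement set allowed in the theorem is $E=\{\mathbf{e}:\langle\mathbf{p},\mathbf{e}\rangle>0\}$. Its optimal points are exactly the points of $A$ nearest to $\mathbf{b}$ for $d_{\mathbf{p}}$. Thus every proof of the theorem establishes the existence of the nearest point that we use.

In the rest of the section the improvement set is $E_+$. Applying Theorem 4.1 to a section gives a criterion that contains the remaining existence theorems.

**Corollary 4.1** *Let $A\subset\mathbb{R}^n$ be closed. Then $O^{E_+}(A)\neq\emptyset$ iff there is $\mathbf{a}\in A$ such that $A_{\mathbf{c}}$ is upper-bounded (possibly empty) for every $\mathbf{c}>\mathbf{a}$.*

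*Proof* If $\mathbf{a}$ is optimal, all these sections are empty. Conversely, let $\mathbf{a}$ be as stated. Either $\mathbf{a}$ is optimal, or there is $\mathbf{c}\in A$ with $\mathbf{c}>\mathbf{a}$. In the latter case $A_{\mathbf{c}}$ is nonempty, closed and upper-bounded. By Theorem 4.1 with $\mathbf{p}=(1,\dots,1)$ it has an $E_+$-optimal point, and Proposition 3.1 applies. □

We first use the criterion in the plane.

**Theorem 4.2** ([3], Theorem 4.2) *Let $A\subset\mathbb{R}^2$ be closed, and suppose that its projection $I$ on the first axis is unbounded above. For $x\in I$, put $\varphi(x):=\sup\{y:(x,y)\in A\}$. Assume that*
$$\sup_I\varphi<+\infty,\qquad \lambda:=\limsup_{x\to+\infty,\ x\in I}\varphi(x)\in\mathbb{R}.$$
*Then $O^{E_+}(A)\ne\emptyset$ iff $\varphi(\bar x)\ge\lambda$ for some $\bar x\in I$.*

*Proof* If $(\bar x,\bar y)$ is optimal, then $\varphi(x)\le\bar y\le\varphi(\bar x)$ for all $x\in I$ with $x>\bar x$. Hence $\lambda\le\varphi(\bar x)$.

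Conversely, let $\varphi(\bar x)\ge\lambda$. The point $\mathbf{a}:=(\bar x,\varphi(\bar x))$ lies in $A$, since $A$ is closed. Fix $\mathbf{c}>\mathbf{a}$. Every $(x,y)\in A_{\mathbf{c}}$ satisfies
$$\lambda<c_2\le y\le\varphi(x)\le\sup_I\varphi .$$
This bounds $y$ from above. It also bounds $x$ from above, because $\varphi(x)<c_2$ for all large $x\in I$. So Corollary 4.1 applies. □

The sufficiency argument carries over to higher dimensions. We write $\mathbf{x}=(x',x_n)$ with $x'\in\mathbb{R}^{n-1}$.

**Theorem 4.3** ([3], Theorem 4.3) *Let $A\subset\mathbb{R}^n$, $n\ge3$, be closed, and suppose that the projection $I:=\{x':\mathbf{x}\in A\cap\mathbb{R}^n_+\}$ is unbounded. For $x'\in I$, put $\varphi(x'):=\sup\{x_n:(x',x_n)\in A\cap\mathbb{R}^n_+\}$. Assume that*
$$\sup_I\varphi<+\infty,\qquad \lambda:=\limsup_{\|x'\|\to+\infty,\ x'\in I}\varphi(x')\in\mathbb{R}.$$
*If $\varphi(\bar x')\ge\lambda$ for some $\bar x'\in I$, then $O^{E_+}(A)\ne\emptyset$.*

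*Proof* The point $\mathbf{a}:=(\bar x',\varphi(\bar x'))$ lies in the closed set $A\cap\mathbb{R}^n_+$. Fix $\mathbf{c}>\mathbf{a}$. Then $A_{\mathbf{c}}\subset A\cap\mathbb{R}^n_+$, so every $\mathbf{x}\in A_{\mathbf{c}}$ satisfies
$$\lambda<c_n\le x_n\le\varphi(x')\le\sup_I\varphi .$$
This bounds $x_n$ and, by the definition of $\lambda$, also $\|x'\|$. So Corollary 4.1 applies. □

The last theorem involves the distance between $A$ and the orthant.

**Theorem 4.4** ([3], Theorem 4.4) *Let $A\subset\mathbb{R}^n$, $n\ge1$, be nonempty and closed. If*
$$d(A,E_+)<\liminf_{r\to+\infty}d(A\setminus B_r,\ E_+\setminus B_r),\tag{1}$$
*then $O^{E_+}(A)\neq\emptyset$.*

*Proof* By (1), there are $\mathbf{a}\in A$, $\mathbf{e}\in E_+$ and $r>0$ with
$$\|\mathbf{e}-\mathbf{a}\|<d(A\setminus B_r,\ E_+\setminus B_r).\tag{2}$$
For $\mathbf{x}\in A_{\mathbf{a}}$, the point $\mathbf{y}:=\mathbf{e}+(\mathbf{x}-\mathbf{a})$ lies in $E_+$, and $\|\mathbf{y}-\mathbf{x}\|=\|\mathbf{e}-\mathbf{a}\|$. By (2), one of $\mathbf{x},\mathbf{y}$ lies in $B_r$, so $\|\mathbf{x}\|\le r+\|\mathbf{e}-\mathbf{a}\|$. Thus $A_{\mathbf{a}}$ is bounded. It contains $A_{\mathbf{c}}$ for every $\mathbf{c}>\mathbf{a}$, so Corollary 4.1 applies. □

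*Remark 4.2*

(i) For each of Theorems 4.2 and 4.3, the proof in [3] introduces an auxiliary subset of $I$, shows by a sequence argument that $\varphi$ attains its supremum there, and then passes from the maximizer to an optimal point. For Theorem 4.3 this last step has three cases. The proofs above do not maximize $\varphi$ at all.

(ii) For Theorem 4.4, the proof in [3] translates the orthant to make $d(A,E_+)$ positive. It then extracts from two sequences a pair of points realizing the distance, and perturbs one coordinate to verify optimality. All three steps are avoided above, since any pair satisfying (2) will do.

(iii) Corollary 4.1 also applies to sets not covered by the four theorems. Let $A=\{(x,y)\in\mathbb{R}^2_+:xy\le1\}$. This set is not upper-bounded, $\sup_I\varphi=+\infty$, and both sides of (1) vanish. However, $\mathbf{0}\in A$, and $(1/c_2,1/c_1)$ is an upper bound of $A_{\mathbf{c}}$ for every $\mathbf{c}>\mathbf{0}$.

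## 5 Perspectives

The proof of Theorem 4.1 uses two properties of the distance: it is attained on closed sets, and it comes from a norm that agrees with the given linear form on the ordering cone. In infinite dimensions closed sets need not have nearest points. We have not examined whether the same approach, under suitable assumptions, shortens any of the proofs in [4, 5].

## 6 Conclusions

Under the hypotheses of Theorem 4.1 of [3], any point of the set nearest to an upper bound in the corresponding weighted $\ell^1$ distance is optimal. Theorems 4.2–4.4 of [3] follow by checking that suitable sections are upper-bounded, together with a one-line argument for the necessity part of Theorem 4.2. All four results keep their original strength, and one application of the Weierstrass theorem replaces four separate arguments with sequences.

## References

1. Chicco, M., Mignanego, F., Pusillo, L., Tijs, S.: Vector optimization problems via improvement sets. J. Optim. Theory Appl. **150**(3), 516–529 (2011)
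2. Gutiérrez, C., Jiménez, B., Novo, V.: Improvement sets and vector optimization. Eur. J. Oper. Res. **223**(2), 304–311 (2012)
3. Chicco, M., Rossi, A.: Existence of optimal points via improvement sets. J. Optim. Theory Appl. (2015). doi:10.1007/s10957-015-0744-6
4. Oppezzi, P., Rossi, A.: Improvement sets and convergence of optimal points. J. Optim. Theory Appl. **165**(2), 405–419 (2015)
5. Oppezzi, P., Rossi, A.: Existence and convergence of optimal points with respect to improvement sets. SIAM J. Optim. **26**(2), 1293–1311 (2016)
6. Dhingra, M., Lalitha, C.S.: Set optimization using improvement sets. Yugosl. J. Oper. Res. **27**(2), 153–167 (2017)
7. Han, Y.: Existence of optimal points with respect to improvement sets without compactness assumptions. arXiv:2612.31950 (2026)
8. Yu, P.L.: A class of solutions for group decision problems. Manag. Sci. **19**(8), 936–946 (1973)
9. Ehrgott, M.: Multicriteria Optimization, 2nd edn. Springer, Berlin (2005)
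10. Borwein, J.M.: On the existence of Pareto efficient points. Math. Oper. Res. **8**(1), 64–73 (1983)
11. Liu, D., Li, J., Mastroeni, G.: Existence of weak Pareto efficient solutions of a vector optimization problem under a closed constraint set. arXiv:2408.04352 (2024)
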